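\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ICE}{\mathrm{ICE}}
\newcommand{\GCE}{\mathrm{GCE}}
\newcommand{\LPICE}{\mathrm{LPICE}}
\newcommand{\LAD}{\mathrm{LAD}}

\title{Shape Matters: The Price of Local Calibration\\ in Online Conformal Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local calibration asks Prediction Intervals (PIs) to reach their nominal coverage inside every operating window and around every value of the covariate. We determine what this requirement costs. For uniformly distributed covariates and a neighbourhood of arbitrary shape, the smallest attainable sum of the individual, global and local calibration errors is of order $r^2$, where $r$ solves an explicit equation in the Fourier coefficients of the neighbourhood. The lower bound holds for every forecaster, even one that knows the data distribution. It is attained by a kernel version of Adaptive Conformal Inference (ACI), whose error under arbitrary shifts of the response distribution grows only with the square of the base model's miscalibration. Let $N$ be the expected number of observations in one neighbourhood during one window. ACI and its single-level variants cannot improve on $N^{-1/2}$. The optimal rate is $N^{-(d+1)/(2d+1)}$ for Euclidean balls in dimension $d\ge2$, whereas for cubes it is $N^{-2/3}(\log N)^{2d/3}$ in every dimension. A guarded version of the algorithm keeps the coverage at or above its nominal level in every sufficiently populated neighbourhood and window, on every data sequence, for at most an additional logarithmic factor. With one covariate, the optimal price of this exact guarantee is of order $N^{-2/3}\log N$.
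\end{abstract}

\section{Introduction}
An operator who schedules reserves against a wind power forecast acts on one day at a time, under the weather of that day. Intervals that cover $90\%$ of the outcomes over a year are of little help if their failures gather in one week, or in one kind of weather. Reliability therefore has to be assessed locally, in time as well as in the covariates.

Conformal prediction \citep{vovk} provides marginal coverage for exchangeable data, and Adaptive Conformal Inference (ACI) \citep{aci} provides long-run coverage on every sequence. \citet{source} argue that these global guarantees are too coarse for risk-aware decisions. They distinguish individual, local and global calibration, and formulate the Local Calibration Requirement (LCR) in two ways: over a norm ball of radius $\epsilon$ in the covariate space, and over a time window of length $w$. They measure its violation by the Local Prediction Interval Coverage Error (LPICE), propose Locally Adaptive Conformal Inference (LACI) to reduce it, and evaluate forecasters by a cost that combines LPICE with interval width. Explicit local guarantees, and methods that minimise such local objectives directly, are left to future work.

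We impose the two forms of locality together and ask how well any method can do. The difficulty is that the granularities conflict. A forecaster with perfect conditional coverage makes independent errors, so its empirical coverage over $N$ observations fluctuates by order $N^{-1/2}$. Feedback can cancel these fluctuations, but only by moving the conditional coverage away from its target. Moreover, each observation lies in a continuum of overlapping neighbourhoods, and a correction made for one of them disturbs the others. Our results are the following.

\begin{enumerate}
\item We associate a \emph{critical radius} $r$ with each window length and each measurable neighbourhood. No forecaster can make the individual, global and local errors all of smaller order than $r^2$ (Theorem~\ref{thm:lower}).

\item We attain $r^2$ by Kernel Adaptive Conformal Inference (KACI), with a kernel read off from the neighbourhood (Theorem~\ref{thm:upper}). The bound allows arbitrary shifts in the response distribution. It follows that KACI minimises the excess operational cost of \citet{source} up to a constant factor (Corollary~\ref{cor:cost}).

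\item We show that the norm used to define a neighbourhood changes the exponent of the optimal rate (Table~\ref{tab:rates}). Euclidean balls suffer from the dimension, while cubes do so only through logarithms. In both cases, methods with a single adaptive level lose a power of $N$.

\item We enforce the LCR exactly, on every data sequence, for at most an additional factor $\sqrt{\log w}$ (Theorem~\ref{thm:exact}). With one covariate the resulting price is optimal, including its logarithm (Theorem~\ref{thm:log}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Neighbourhood} & \textbf{Optimal total error} & \textbf{Optimal price of the exact LCR}\\
\midrule
Interval, $d=1$ & $N^{-2/3}(\log N)^{2/3}$ & $N^{-2/3}\log N$\\
Cube, $d\ge2$ & $N^{-2/3}(\log N)^{2d/3}$ & the same, within a factor $(\log N)^{1/3}$\\
Euclidean ball, $d\ge2$ & $N^{-(d+1)/(2d+1)}$ & the same, within a factor $(\log N)^{d/(2d+1)}$\\
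\bottomrule
\end{tabular}
\caption{Rates up to constants. The last column assumes that $\log w$ and $\log N$ are comparable, as they are for fixed $\epsilon$. Single-level methods have total error of order at least $N^{-1/2}$ in every row.}
\label{tab:rates}
\end{table}

Section~2 discusses earlier work, and Section~3 defines the errors and the critical radius. Section~4 gives the lower bounds, first for existing methods and then for all forecasters. Section~5 presents and analyses KACI. Section~6 converts the results into operational costs, and Section~7 lists what remains open. All proofs are in Appendix~A.

\section{Related Work}
\subsection{Local Coverage in Online Conformal Prediction}
\citet{dtaci} and \citet{saocp} obtain regret guarantees on time intervals. \citet{mvp} and \citet{gcaci} control coverage on finitely many overlapping groups. Their bounds allow adversarial covariates and decay no faster than the inverse square root of the group size. \citet{larc} update a threshold function in a reproducing kernel Hilbert space, and \citet{olcp} study covariate-localised online calibration. The kernel form of our update is therefore not new. Our contribution is the choice of the kernel, the rate that it achieves, and the proof that no method improves on this rate.

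\subsection{The Cost of Coverage Constraints}
The closest results concern a single cumulative error count. \citet{gui} determine how much conditional coverage on i.i.d.\ data must be given up to meet an adversarial long-run constraint. Our guard is modelled on their truncation. \citet{liu} shows that a hard constraint on every prefix has a largest expected cumulative excess size of order $T^{1/3}$, which is $T^{-2/3}$ per step. The same exponent appears in our results when there are no covariates. \citet{srinivas} studies competitive ratios for width on arbitrary sequences. None of these works treats coverage on overlapping covariate neighbourhoods.

\subsection{Discrepancy Theory}
The contrast between boxes and balls is classical in the theory of irregularities of distribution \citep{roth,beck}. Our exponents differ from the classical ones, because the forecaster pays for every departure from independent errors. We borrow two tools from this area. Lemma~\ref{lem:subg} is a version of the sub-Gaussian bound for the self-balancing walk \citep{als,thinning}. The proof of Theorem~\ref{thm:log} adapts the Riesz products of \citet{halasz} and \citet{temlyakov}, and its logarithm comes from the same mechanism as the small ball estimate of \citet{talagrand}.

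\section{Calibration Errors: Definitions and Metrics}
\subsection{Online Forecasting with Covariates}
Fix $\alpha\in(0,1)$. Covariates take values in the torus $\TT^d=\mathbb R^d/\mathbb Z^d$, which removes boundary effects. At time $t$ a forecaster sees $X_t$, issues a prediction set, and then sees the response $Y_t$. We write $\err_t=1$ if the set misses $Y_t$, and $\err_t=0$ otherwise. Let $\F_{t-1}$ contain everything that precedes $X_t$, including the forecaster's random seeds. The conditional miscoverage is
\[
p_t=p_t(X_t)=P(\err_t=1\mid \F_{t-1},X_t).
\]
The covariates are called \emph{uniform} if each $X_t$ is uniform on $\TT^d$ and independent of $\F_{t-1}$.

Our algorithms use a base model that, given $\F_{t-1}$ and $X_t$, supplies sets $\hat C_t(a)$ decreasing in the nominal miscoverage $a\in[0,1]$. The set $\hat C_t(0)$ is the whole response range. The miscalibration of the base model is
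\[
\delta_t=\sup_{a}\big|P(Y_t\notin\hat C_t(a)\mid\F_{t-1},X_t)-a\big|,
\qquad
\Delta^2=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\delta_t^2 .
\]
For example, $\Delta=0$ for conformal sets built from all past scores when these are i.i.d., continuous and independent of the covariates. By the \emph{ideal model} we mean uniform covariates together with $\delta_t=0$ for all $t$.

\subsection{Evaluation Metrics at Three Granularities}
Let $K\subseteq\TT^d$ be measurable, with volume $v>0$. The neighbourhood of $x$ is $x+K$. The main example is a \emph{norm ball} $K=\{y:\|y\|\le\epsilon\}$, which we always take inside $[-\frac14,\frac14]^d$. For a window length $w$, put $N=wv$ and assume $N\ge1$. The number of excess misses near $x$ in the window ending at $t\ge w$ is
\[
S_t(x)=\sum_{j=t-w+1}^{t}(\err_j-\alpha)\,\I_K(X_j-x).
\]
The empirical coverage in this neighbourhood and window is at least $1-\alpha$ exactly when $S_t(x)\le0$.

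\begin{enumerate}
\item[(a)] \textbf{Individual Calibration Error:} $\ICE_T=\frac1T\sum_{t=1}^T\E(p_t-\alpha)^2$.
\item[(b)] \textbf{Global Calibration Error:} $\GCE_T=|\beta_T|$, where $\beta_T=\frac1T\sum_{t=1}^T(\E p_t-\alpha)$.
\item[(c)] \textbf{Local Coverage Error:}
\[
\LPICE_T=\frac1{NT}\sum_{t=w}^T\int_{\TT^d}\E\max\{S_t(x),0\}\,dx .
\]
For $K=\TT^d$ this is the expectation of the left-centred LPICE of \citet{source}.
\end{enumerate}
The \emph{total error} is $\Err_T=\ICE_T+\GCE_T+\LPICE_T$. The individual error is squared because this is how it enters the interval width; see Section~6.

We also consider a requirement that admits no violations. A forecaster meets the \textbf{exact LCR} if, on every data sequence, for every $x$ and every time interval $J$ of length at most $w$,
\begin{equation}
\sum_{j\in J}\err_j\,\I_K(X_j-x)\;\le\;\alpha\max\Big\{\sum_{j\in J}\I_K(X_j-x),\ \frac N2\Big\}.
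\label{eq:exact}
\end{equation}
Thus the coverage is at least $1-\alpha$ wherever at least $N/2$ observations have fallen. Some such floor is necessary, since otherwise a single isolated miss would be a violation. The \emph{price} of the exact LCR is the remaining error $\ICE_T+\GCE_T$.

\subsection{The Critical Radius}
For $\xi\in\mathbb Z^d$ let $e_\xi(y)=e^{2\pi i\xi\cdot y}$. Write $\I_K=\sum_\xi a_\xi e_\xi$ and $b_\xi=|a_\xi|/v$. Then $b_\xi=b_{-\xi}\le1$ and $\sum_\xi b_\xi^2=1/v$. The \emph{critical radius} $r=r(w)$ is the positive solution of
\begin{equation}
\Phi(r)=w\,r^4,\qquad\text{where}\quad\Phi(s)=\sum_{\xi\in\mathbb Z^d}\min\{s\,b_\xi,\;b_\xi^2\}.
\label{eq:radius}
\end{equation}
It exists and is unique, because $\Phi(s)/s$ is positive, continuous and non-increasing. The name is borrowed from the similar fixed points of kernel regression \citep{mendelson}. Since $\min(s,1)/v\le\Phi(s)\le1/v$, every neighbourhood satisfies
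\begin{equation}
N^{-2/3}\le r^2\le N^{-1/2}.
\label{eq:range}
\end{equation}
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change between occurrences.

\section{Forecasting Frameworks: Limits Imposed by Local Calibration}
\subsection{Fixed quantile models and ACI stop at $N^{-1/2}$}
A fixed quantile regression model adapts to the covariate but ignores its own errors. ACI, weighted ACI, LACI and DtACI \citep{dtaci} react to their errors, but use one level for all covariate values. In the ideal model, neither kind of adaptation suffices by itself.

\begin{proposition}\label{prop:blind}
Let the covariates be uniform and $v\le\frac12$. Suppose either that every $p_t$ is $\F_{t-1}$-measurable, or that every $p_t$ is a function of $X_1,\dots,X_t$ alone. Then $\liminf_T\Err_T\ge cN^{-1/2}$.
\end{proposition}

\subsection{No forecaster beats the critical radius}
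\begin{theorem}\label{thm:lower}
There are $c,N_0>0$, depending only on $\alpha$, with the following property. Let $K$ be any measurable neighbourhood, let $N\ge\max\{N_0,\log^2(2w)\}$, and let the covariates be uniform. Then every forecaster, under every law of the responses, satisfies
\[
\liminf_{T\to\infty}\Err_T\ \ge\ c\,r^2 .
\]
\end{theorem}

\textbf{Interpretation of Theorem~\ref{thm:lower}.} The forecaster may know the data distribution and may issue arbitrary sets, so the bound is unrelated to estimation. Each Fourier component of the error field accumulates noise like a random walk. Damping it at rate $\gamma_\xi$ adds about $\gamma_\xi$ to the individual error and leaves a variance of about $\min(w,1/\gamma_\xi)$ in a window. Equation~\eqref{eq:radius} balances these two effects.

This reasoning concerns the mean square of $S_t$. The LPICE is a first moment, and it could in principle be made much smaller by concentrating the violations on a few neighbourhoods. The main work in the proof is to exclude this possibility for every shape $K$.

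\subsection{The shape of the neighbourhood decides the rate}
\begin{proposition}\label{prop:shape}
Let $K$ be a norm ball and $N\ge2$. The following hold with constants that depend on the norm and on $d$, but not on $\epsilon$ or $w$.
\begin{enumerate}
\item[(a)] For the maximum norm and $d\ge1$, $\ r^2\asymp N^{-2/3}(\log N)^{2d/3}$.
\item[(b)] For every norm and $d\ge2$, $\ r^2\le CN^{-(d+1)/(2d+1)}$.
\item[(c)] For the Euclidean norm and $d\ge2$, $\ r^2\asymp N^{-(d+1)/(2d+1)}$.
\end{enumerate}
\end{proposition}

The Euclidean norm is thus the most expensive choice in order of magnitude. In the plane, discs cost $N^{-3/5}$, while squares containing the same number of observations cost $N^{-2/3}$ up to logarithms.

\section{Kernel Adaptive Conformal Inference (KACI)}
Proposition~\ref{prop:blind} shows that the feedback must depend on where an error occurred. We therefore replace the level of ACI by a function $\alpha_t(\cdot)$, and its step size by a kernel. For a cutoff $\rho>0$ let
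\begin{equation}
\Lambda=\{\xi:b_\xi>\rho\},\qquad \gamma_\xi=\frac{b_\xi}{w\rho},\qquad k(y)=\sum_{\xi\in\Lambda}\gamma_\xi e_\xi(y).
\label{eq:kernel}
\end{equation}
The set $\Lambda$ is finite, and $k$ is real, even and positive semidefinite. Its value at the origin satisfies $\kappa:=k(0)\le\Phi(\rho)/(w\rho^2)$.

\subsection{The KACI Algorithm}
\begin{algorithm}[H]
\caption{KACI, with an optional guard}
\begin{algorithmic}[1]
\State \textbf{Data:} level $\alpha$, window $w$, neighbourhood $K$, cutoff $\rho$, margin $\mu\in[0,\alpha)$. Set $\alpha_1(\cdot)\equiv\alpha-\mu$.
\For{$t=1,2,\ldots$}
\State Observe $X_t$, and let $\bar\alpha_t$ be $\alpha_t(X_t)$ clipped to $[0,1]$.
\State If the guard is on and a miss at time $t$ would violate \eqref{eq:exact}, issue $\hat C_t(0)$. Otherwise issue $\hat C_t(\bar\alpha_t)$.
\State Observe $Y_t$, and set $\widetilde\err_t\gets\I\{Y_t\notin\hat C_t(\bar\alpha_t)\}$.
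\State $s_t\gets\widetilde\err_t-(\alpha-\mu)+\big(\alpha_t(X_t)-\bar\alpha_t\big)$.
\State $\alpha_{t+1}(\cdot)\gets\alpha_t(\cdot)-s_t\,k(\cdot-X_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The last bracket in line 6 vanishes unless the level is clipped. Without the guard, the algorithm stores $|\Lambda|$ Fourier coefficients and uses $O(|\Lambda|)$ operations per step. For $\rho=r$ we have $|\Lambda|\le wr^2$.

\subsection{Analysis of the KACI Algorithm}
\citet[Proposition 1]{source} express the local error of ACI through the drift of its level. The kernel \eqref{eq:kernel} is chosen so that this identity survives in the presence of covariates. Since $|a_\xi|=N\rho\gamma_\xi$ on $\Lambda$, Parseval's formula gives, with $j$ ranging over the window ending at $t$,
\begin{equation}
\int\Big(\sum_j s_j\I_K(X_j-x)\Big)^2dx
=N^2\rho^2\,\|\alpha_{t+1}-\alpha_{t-w+1}\|_2^2+\sum_{\xi\notin\Lambda}|a_\xi|^2\Big|\sum_j s_je_\xi(X_j)\Big|^2 .
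\label{eq:drift}
\end{equation}

\begin{theorem}\label{thm:upper}
Let $K$ be any measurable neighbourhood and $N\ge16$. Suppose that, given $\F_{t-1}$, each $X_t$ has a density between $1/\nu$ and $\nu$. Under every law of the responses, unguarded KACI with $\rho=r$ and $\mu=0$ satisfies
\[
\limsup_{T\to\infty}\Err_T\ \le\ C\,(r^2+\Delta^2),
\]
where $C$ depends only on $\alpha$ and $\nu$.
\end{theorem}

\textbf{Interpretation of Theorem~\ref{thm:upper}.} Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} identify the optimal total error as $r^2$, with constants free of $K$, $d$ and $w$. The responses need be neither independent nor stationary, and the algorithm knows neither $\nu$ nor $\Delta$. A base model used without feedback can have local error of order $\Delta$. Under KACI its contribution is of order $\Delta^2$, so the rate $r^2$ is kept whenever $\Delta=O(r)$.

\subsection{Guarded KACI meets the exact LCR}
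\begin{theorem}\label{thm:exact}
Guarded KACI meets the exact LCR for every choice of its parameters. Further, there are $C_1,C,w_0$, depending only on $\alpha$ and $d$, with the following property. Let $K$ be a norm ball, $w\ge w_0$, $L=\log w$ and $N\ge L^4$. Take $\rho=r(wL)$ and $\mu=C_1L\rho^2$. In the ideal model, the guard acts at any given step with probability at most $1/w$, and for every $T$,
\[
\ICE_T+\GCE_T\ \le\ CL\,r(wL)^2\ \le\ C\sqrt L\;r(w)^2 .
\]
\end{theorem}

With uniform covariates, a neighbourhood holds fewer than $N/2$ observations of a window with probability at most $e^{-N/8}$. The exact LCR therefore implies $\LPICE_T\le e^{-N/8}$, and Theorem~\ref{thm:lower} bounds its price from below by order $r^2$. The next result shows that an additional logarithm is in general unavoidable.

\begin{theorem}\label{thm:log}
Let $d=1$, $K=[-\epsilon,\epsilon]$ with $\epsilon\le\frac14$, and $N\ge N_0(\alpha)$, and let the covariates be uniform. Every forecaster that meets the exact LCR satisfies
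\[
\liminf_{T\to\infty}\,(\ICE_T+\GCE_T)\ \ge\ c\,N^{-2/3}\log N .
\]
\end{theorem}

Inserting Proposition~\ref{prop:shape} into Theorem~\ref{thm:exact} now gives the last column of Table~\ref{tab:rates}.

\section{Case Study: The Optimal Operational Cost}
\citet{source} charge a power producer $P_{\mathrm{mis}}$ per unit of local coverage error and $\lambda$ per unit of mean width. Consider this cost in the ideal model, for forecasters that choose among the sets $\hat C_t(a)$. Suppose that $\hat C_t(a)$ has width $\psi(a)$, and that for some $\lambda_0,c_-,c_+>0$,
\begin{equation}
c_-(a-\alpha)^2\le\psi(a)-\psi(\alpha)+\lambda_0(a-\alpha)\le c_+(a-\alpha)^2,\qquad a\in[0,1].
\label{eq:width}
\end{equation}
This is the curvature condition used by \citet{liu}. It holds, for example, for triangular noise, where $\psi(a)=2(1-\sqrt a)$. The excess width and the excess cost are
\[
W_T=\frac1T\sum_{t=1}^T\E\psi(p_t)-\psi(\alpha),\qquad \mathrm{Cost}_T=P_{\mathrm{mis}}\LPICE_T+\lambda W_T .
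\]

\begin{corollary}\label{cor:cost}
Assume \eqref{eq:width}, $P_{\mathrm{mis}}>\lambda\lambda_0>0$, and the conditions of Theorem~\ref{thm:lower} with $N_0$ sufficiently large. The smallest long-run excess cost is of order $r^2$, and KACI attains this order. The smallest long-run excess width under the exact LCR is of the same order as its smallest price. The constants depend only on $\alpha$ and the cost parameters.
\end{corollary}

The condition on $P_{\mathrm{mis}}$ says that deliberate undercoverage does not pay. The corollary also bears on the design of a coverage commitment: stating it over boxes of weather variables is asymptotically cheaper than stating it over Euclidean balls.

\section{Limitations and Future Work}
Our results give orders of magnitude. We have not optimised the constants and report no experiments, so the practical gain for windows as short as $24$ steps remains to be measured. The lower bounds are proved for uniform covariates on a torus.

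The exact LCR holds on every sequence, but we bound its price only in the ideal model. A version of Theorem~\ref{thm:exact} with the robustness of Theorem~\ref{thm:upper} would be useful. For $d\ge2$ this price is determined only up to the logarithms in Table~\ref{tab:rates}. For cubes the remaining gap resembles the small ball problem in three or more dimensions \citep{blv}.

\appendix
\section{Proofs of Theoretical Results}
Throughout, $\sigma^2=\alpha(1-\alpha)$, $\alpha_*=\min(\alpha,1-\alpha)$, and $o(1)$ refers to $T\to\infty$.

\subsection{Preliminaries}
\emph{Absolute local error.} Let $\LAD_T=(NT)^{-1}\sum_{t=w}^T\int\E|S_t(x)|\,dx$. The same average without the absolute value equals $\beta_T+o(1)$, because $\int\I_K(X_j-x)\,dx=v$. Hence $\LAD_T=2\LPICE_T-\beta_T+o(1)$ and $|\beta_T|\le\LAD_T+o(1)$. It follows that
\begin{equation}
\tfrac12\LAD_T-o(1)\le\GCE_T+\LPICE_T\le2\LAD_T+o(1),\qquad \beta_T\le\LPICE_T+o(1).
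\label{eq:lad}
\end{equation}

\emph{Coupling with independent errors.} Let the covariates be uniform. Using auxiliary randomness, draw $U_t$ uniformly from $[0,p_t)$ if $\err_t=1$ and from $[p_t,1]$ otherwise, and add it to $\F_t$. Then $(X_t,U_t)$ is uniform on $\TT^d\times[0,1]$ and independent of $\F_{t-1}$. We have
\begin{equation}
\err_t-\alpha=\zeta_t+u_t,\qquad \zeta_t=\I\{U_t<\alpha\}-\alpha,\qquad u_t=\I\{U_t<p_t\}-\I\{U_t<\alpha\}.
\label{eq:couple}
\end{equation}
The $\zeta_t$ are i.i.d., centred, of variance $\sigma^2$, and independent of all covariates. Given $\F_{t-1}$ and $X_t$, the variable $u_t$ has mean $p_t-\alpha$ and second moment $|p_t-\alpha|$.

\emph{Moments.} If $Z$ is a sum of independent centred terms bounded by $h$ in absolute value, then
\begin{equation}
\E Z^4\le3(\E Z^2)^2+h^2\E Z^2 .
\label{eq:four}
\end{equation}
For any $Z$, H\"older's inequality gives
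\begin{equation}
\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}.
\label{eq:holder}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:blind}}
\begin{proof}
In the first case put $Z_t(x)=S_t(x)-\int S_t$. This is a sum of the martingale differences $(\err_j-\alpha)(\I_K(X_j-x)-v)$, so $\E Z_t(x)^2\ge\alpha_*^2N/2$.

In the second case put $Z_t(x)=S_t(x)-\E[S_t(x)\mid X_1,\dots,X_t]$. By the coupling, this is a sum of the martingale differences $(\err_j-p_j)\I_K(X_j-x)$. Since $p(1-p)\ge\sigma^2-|p-\alpha|$, the average of $\E Z_t(x)^2$ over $t$ and $x$ is at least $N(\sigma^2-\ICE_T^{1/2})-o(1)$. We may assume $\ICE_T\le\sigma^4/4$, as otherwise $\Err_T\ge c$.

In both cases Burkholder's inequality gives $\E Z_t(x)^4\le C(N^2+N)$. Applying \eqref{eq:holder} with $t$ and $x$ chosen uniformly, the average of $\E|Z_t(x)|$ is at least $c\sqrt N-o(1)$. It is also at most $2N\LAD_T+o(1)$. Now use \eqref{eq:lad}.
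\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix a multiple $t_0\ge w$ of $w$, condition on $\F_{t_0}$, and relabel the next $w$ times as $1,\dots,w$. Norms and inner products refer to the uniform probability measure on $\Omega=\{1,\dots,w\}\times\TT^d$. The part of each window that precedes time $1$ is now fixed, so
\[
S_t(x)=\sum_{j=1}^t(\err_j-\alpha)\I_K(X_j-x)-f(t,x)
\]
for a bounded deterministic $f$. Put
\[
D=Nr^2,\qquad M=wr^2\ge N^{1/3},\qquad \mathcal E=\frac1w\sum_{j=1}^w\E(p_j-\alpha)^2 .
\]
We shall find $c_0=c_0(\alpha)\in(0,1)$ for which the inequalities
\begin{equation}
\mathcal E\le c_0r^2\qquad\text{and}\qquad\E\|S\|_1\le c_0D
\label{eq:contra}
\end{equation}
cannot both hold. Averaging over $t_0$ then gives $\ICE_T+\LAD_T\ge c_0r^2-o(1)$, and \eqref{eq:lad} proves the theorem.

Assume \eqref{eq:contra}, and let $A\ge2$ be a constant to be chosen. We show that a certain noise field is then close to a small deterministic set, and that it is too random for this to be true.

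\medskip\noindent\emph{Step 1: removing a subspace of low dimension.}
For $s\ge r$ let $\ell_\xi(s)=\lceil w\min(1,s/b_\xi)\rceil$, with $\ell_\xi(s)=w$ if $b_\xi=0$. By \eqref{eq:range} we have $wr\ge1$, so rounding up at most doubles this quantity. Since $wv^2\Phi(r)=D^2$ and $\Phi(r)\le\Phi(s)\le(s/r)\Phi(r)$,
\begin{equation}
D^2\le\sum_\xi|a_\xi|^2\ell_\xi(s)\le\frac{2s}{r}D^2,\qquad |a_\xi|\,\ell_\xi(s)\le2Ns .
\label{eq:ell}
\end{equation}
For each $\xi$, cut $\{1,\dots,w\}$ into consecutive \emph{$\xi$-blocks} of length $\ell_\xi(Ar)$, the last one possibly shorter. Let $I_\xi(t)$ consist of the times $j\le t$ in the $\xi$-block of $t$. For a real sequence $y$, define the real field
\[
R[y](t,x)=\sum_\xi a_\xi\sum_{j\in I_\xi(t)}y_j\,e_\xi(X_j-x),
\]
and put $R=R[\zeta]$. Let $V$ be the space of real functions on $\Omega$ whose $\xi$-th spatial Fourier coefficient is constant on each $\xi$-block and zero on the first. By \eqref{eq:couple},
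\begin{equation}
S+f-R-R[u]\in V,\qquad \dim V\le\sum_{b_\xi>Ar}\frac{b_\xi}{Ar}\le\frac{\Phi(r)}{Ar^2}=\frac MA .
\label{eq:V}
\end{equation}

\medskip\noindent\emph{Step 2: the forecaster has little effect outside $V$.}
Let $m_{j\xi}=\E[u_je_\xi(X_j)\mid\F_{j-1}]$. Parseval's formula gives $\sum_\xi\E|m_{j\xi}|^2=\E(p_j-\alpha)^2$. Separating the martingale part from the conditional means, we get
\[
\E\Big|\sum_{j\in I_\xi(t)}u_je_\xi(X_j)\Big|^2\le2\sum_{j\in I_\xi(t)}\Big(\E|p_j-\alpha|+\ell_\xi(Ar)\,\E|m_{j\xi}|^2\Big).
\]
Each $j$ lies in $I_\xi(t)$ for at most $\ell_\xi(Ar)$ values of $t$. Hence, by \eqref{eq:ell} and \eqref{eq:contra},
\[
\E\|R[u]\|_2^2\le4AD^2\sqrt{\mathcal E}+8A^2N^2r^2\mathcal E\le12A^2\sqrt{c_0}\,D^2 .
\]
Put $\eta=A^{-6}$, and choose $c_0$ so that $c_0+4Ac_0^{1/4}\le\eta$. By \eqref{eq:V}, the $L^1$ distance $d_1$ from $R$ to the affine space $f+V$ satisfies
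\begin{equation}
\E d_1\le\E\|S\|_1+\E\|R[u]\|_2\le\eta D .
\label{eq:dist}
\end{equation}

\medskip\noindent\emph{Step 3: moments of $R$.}
We have $R(t,x)=\sum_{j\le t}\zeta_jh_{tj}(X_j-x)$, where $h_{tj}$ is obtained from $\I_K$ by deleting some Fourier terms with $b_\xi>Ar$. By \eqref{eq:range},
\[
|h_{tj}|\le1+v\Phi(r)/r=1+Nr^3\le2D .
\]
Thus \eqref{eq:ell} and \eqref{eq:four} give, at every point of $\Omega$,
\begin{equation}
\E R^2=\sigma^2\sum_\xi|a_\xi|^2|I_\xi(t)|\le2AD^2,\qquad\E R^4\le20A^2D^4 .
\label{eq:Rmom}
\end{equation}

\medskip\noindent\emph{Step 4: $R$ is close in $L^2$ to a finite set.}
Take a maximal $\eta D$-separated subset, in the $L^1$ norm, of $\{g\in f+V:\|g\|_1\le D/\eta\}$. Add the function $0$, and call the result $\mathcal N$. Comparing volumes in $V$ gives
\begin{equation}
|\mathcal N|\le1+(1+4/\eta^2)^{\dim V}\le2(5A^{12})^{M/A}.
\label{eq:net}
\end{equation}
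Let $g$ be an element of $\mathcal N$ nearest to $R$ in $L^1$. We claim that
\[
\|R-g\|_1\le d_1+\eta D+2\eta\|R\|_1^2/D .
\]
This is clear if a nearest point of $f+V$ has norm at most $D/\eta$. Otherwise $\|R\|_1+d_1>D/\eta$, so either $\|R\|_1\le d_1$ or $2\|R\|_1>D/\eta$. In both cases the claim follows by comparison with $0$. By \eqref{eq:dist} and \eqref{eq:Rmom}, we obtain $\E\|R-g\|_1\le6A\eta D$.

Let a bar denote clipping to $[-H,H]$, where $H=A^2D$. Pointwise, $|R-\bar R|\le R^2/H$ and $(\bar R-\bar g)^2\le2H|R-g|$. Therefore
\begin{equation}
\E\|R-\bar g\|_2^2\le\frac{40A^2D^4}{H^2}+24HA\eta D\le\frac{64D^2}{A^2}.
\label{eq:L2}
\end{equation}

\medskip\noindent\emph{Step 5: a field with many independent directions.}
Define an operator $Q$ on $L^2(\Omega)$, one spatial Fourier coefficient at a time. It subtracts from the $\xi$-th coefficient at time $t$ its value at time $t-\ell_\xi(r)$ if both times lie in the same $\xi$-block, and leaves it unchanged otherwise. Then $\|Q\|\le2$. With $J_\xi(t)=I_\xi(t)\cap(t-\ell_\xi(r),t]$, we have
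\[
QR=\sum_{j=1}^w\zeta_jq_j,\qquad q_j(t,x)=\sum_\xi a_\xi\,\I\{j\in J_\xi(t)\}\,e_\xi(X_j-x).
\]
Complete $\xi$-blocks cover at least half of all times. On such a block, $|J_\xi(t)|$ has average at least $\ell_\xi(r)/2$. So \eqref{eq:ell} gives
\begin{equation}
\E\|QR\|_2^2\ge\sigma^2D^2/4,\qquad\|q_j\|_2^2\le2D^2/w .
\label{eq:QR}
\end{equation}
Let $G=\sum_jq_j\otimes q_j$, an operator that depends only on the covariates. For a fixed real function $\varphi(t,x)=\sum_\xi\varphi_\xi(t)e_\xi(x)$, Parseval's formula and the Cauchy--Schwarz inequality give
\[
\sum_j\E\langle q_j,\varphi\rangle^2=\sum_\xi\frac{|a_\xi|^2}{w^2}\sum_j\Big|\sum_{t:\,j\in J_\xi(t)}\varphi_\xi(t)\Big|^2\le\frac{(2Nr)^2}{w}\|\varphi\|_2^2 .
\]
Thus $\|\E G\|\le4D^2/M$.

We bound $\E\|G\|$ by the method of \citet{rudelson}. For symmetric $n\times n$ matrices $B_j$ and independent uniform signs $\varepsilon_j$, \citet[Theorem 4.1.1]{tropp} states that
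\[
\E\Big\|\sum_j\varepsilon_jB_j\Big\|\le\sqrt{2\log(2n)}\,\Big\|\sum_jB_j^2\Big\|^{1/2}.
\]
Symmetrise $G-\E G$, and apply this inequality conditionally on the covariates, in the span of $q_1,\dots,q_w$. By \eqref{eq:QR},
\[
\E\|G\|\le\|\E G\|+4D\sqrt{\log(2w)/w}\,\sqrt{\E\|G\|}.
\]
Since $r^2\log(2w)\le N^{-1/2}\log(2w)\le1$, it follows that
\begin{equation}
\E\|G\|\le2\|\E G\|+16D^2\log(2w)/w\le24D^2/M .
\label{eq:G}
\end{equation}

\medskip\noindent\emph{Step 6: the contradiction.}
Let $\mathcal S$ consist of the normalisations in $L^2$ of the non-zero functions $Q\bar g'$, $g'\in\mathcal N$. This set is deterministic. Given the covariates, Hoeffding's lemma shows that $\langle QR,\varphi\rangle$ is sub-Gaussian with variance proxy $\|G\|/4$ for each $\varphi\in\mathcal S$. Hence
\[
\E\max_{\varphi\in\mathcal S}\langle QR,\varphi\rangle^2\le C\log(2|\mathcal N|)\,\E\|G\|,
\]
where an empty maximum is zero. The squared distance from $QR$ to any multiple of $\varphi$ is at least $\|QR\|_2^2-\langle QR,\varphi\rangle^2$. Combining \eqref{eq:net}--\eqref{eq:G}, we obtain
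\[
\frac{256}{A^2}\ \ge\ \frac{\E\|QR-Q\bar g\|_2^2}{D^2}\ \ge\ \frac{\sigma^2}{4}-C\Big(\frac{\log A}{A}+\frac1M\Big).
\]
This is false once $A$ and $N_0$ are large enough in terms of $\alpha$. So \eqref{eq:contra} is impossible for the corresponding $c_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shape}}
\begin{proof}
Constants here depend on the norm and on $d$. We estimate $v\Phi(s)$ for $s\le1$ and then solve $v\Phi(r)=Nr^4$.

(a) We have $b_\xi=\prod_{l=1}^d|\sin(2\pi\epsilon\xi_l)/(2\pi\epsilon\xi_l)|$. Split each coordinate into the ranges $|\epsilon\xi_l|<1$, with index $i=0$, and $2^{i-1}\le|\epsilon\xi_l|<2^i$ for $i\ge1$. Range $i$ contains $\asymp2^i/\epsilon$ integers, and the corresponding factor is at most $C2^{-i}$ there. The factor is at least $c2^{-i}$ on a fixed fraction of the range. Indeed, $|\sin2\pi y|\ge\frac12$ when $y$ lies in $[\frac1{12},\frac5{12}]$ modulo $\frac12$, and $\epsilon\le\frac14$. Grouping by the sum $n$ of the $d$ indices,
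\[
v\Phi(s)\asymp\sum_{n\ge0}(n+1)^{d-1}\min(s,2^{-n})\asymp s\log^d(e/s).
\]
By \eqref{eq:range}, $\log(e/r)\asymp\log N$. Hence $Nr^3\asymp\log^dN$.

(b) Define shells in $\mathbb Z^d$ by the same ranges of $|\epsilon\xi|_\infty$. Shell $i$ has at most $C2^{id}/v$ points. Let $h$ be $\epsilon\delta$ times a coordinate vector, with $0<\delta\le1$. Parseval's formula and the convexity of $K$ give
\begin{equation}
\sum_\xi b_\xi^2\,|e_\xi(h)-1|^2=\frac{|K\,\triangle\,(K+h)|}{v^2}\le\frac{C\delta}{v}.
\label{eq:shift}
\end{equation}
Take $\delta=2^{-i-1}$. Every $\xi$ in shell $i\ge1$ has $|e_\xi(h)-1|^2\ge2$ for one of the $d$ choices of $h$. So the sum of $b_\xi^2$ over shell $i$ is at most $C2^{-i}/v$, which is also true for $i=0$. By Cauchy--Schwarz, the sum of $b_\xi$ over the shell is at most $C2^{i(d-1)/2}/v$. For $d\ge2$ we conclude that
\[
v\Phi(s)\le C\sum_{i\ge0}\min\big(s2^{i(d-1)/2},2^{-i}\big)\le Cs^{2/(d+1)} .
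\]
This gives $r^2\le CN^{-(d+1)/(2d+1)}$.

(c) For the Euclidean ball, the quantity in \eqref{eq:shift} is also at least $c\delta/v$. By (b), shells $0,\dots,n$ contribute at most $C\delta^22^n/v$ to it. Take $\delta$ to be a small multiple of $2^{-n}$. Then the sum of $b_\xi^2$ over the remaining shells is at least $c2^{-n}/v$. On those shells, the standard Bessel estimate $b_\xi\le C|\epsilon\xi|^{-(d+1)/2}$ gives $b_\xi\le C2^{-n(d+1)/2}$. Choose the least $n\ge0$ for which this bound is at most $s$. We obtain $v\Phi(s)\ge c2^{-n}\ge cs^{2/(d+1)}$, which matches (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Constants may depend on $\nu$. Here $\kappa\le r^2\le\frac14$. Let $\theta_t=\alpha_t(X_t)-\alpha$. Then $s_t=\theta_t+(\err_t-\bar\alpha_t)$, so
\[
\big|\E[s_t\mid\F_{t-1},X_t]-\theta_t\big|\le\delta_t,\qquad s_t^2\le2\theta_t^2+2 .
\]
The non-negative quantity $V_t=\sum_{i,j\le t}s_is_jk(X_i-X_j)$ satisfies $V_t=V_{t-1}-2\theta_ts_t+\kappa s_t^2$. Hence $\E V_t-\E V_{t-1}\le-\frac12\E\theta_t^2+\E\delta_t^2+2\kappa$. Write $\operatorname{avg}$ for the limit superior of time averages, and put $\omega^2=r^2+\Delta^2\le2$. Summing over $t$ gives
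\begin{equation}
\operatorname{avg}\E\theta_t^2\le4\omega^2 .
\label{eq:theta}
\end{equation}
Since $|p_t-\alpha|\le|\theta_t|+\delta_t$, we get $\limsup_T\ICE_T\le C\omega^2$.

We next bound the two terms in \eqref{eq:drift}. The lower bound on the density gives $\E\|\alpha_t-\alpha\|_2^2\le\nu\E\theta_t^2$. So the first term has average expectation at most $CN^2r^2\omega^2$.

For the second term, let $m_{j\xi}=\E[s_je_\xi(X_j)\mid\F_{j-1}]$. Parseval's formula and the upper bound on the density give $\sum_\xi\E|m_{j\xi}|^2\le\nu\E(|\theta_j|+\delta_j)^2$. Outside $\Lambda$ we have $|a_\xi|\le vr$, and $\sum_{\xi\notin\Lambda}|a_\xi|^2\le v^2\Phi(r)=v^2wr^4$. Separating the martingale part from the conditional means, the second term has expectation at most
\[
2v^2wr^4\sum_j\E s_j^2+2v^2r^2w\nu\sum_j\E(|\theta_j|+\delta_j)^2 ,
\]
where $j$ ranges over the window. Its average is again at most $CN^2r^2\omega^2$.

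Finally, $\err_j-\alpha$ differs from $s_j$ by the clipping error, which is at most $\max(|\theta_j|-\alpha_*,0)\le\theta_j^2/\alpha_*$. These errors change $\int|S_t|$ by at most $v\sum_j\theta_j^2/\alpha_*$. By Cauchy--Schwarz and \eqref{eq:theta},
\[
\limsup_T\LAD_T\le Cr\omega+C\omega^2\le C\omega^2 .
\]
The theorem follows from \eqref{eq:lad}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
Call $Z$ \emph{$\tau$-sub-Gaussian} if $\E e^{yZ}\le e^{y^2\tau^2/2}$ for all real $y$. The parameters $\tau$ add under sums, whatever the dependence. For a real function $h=\sum_{\xi\in\Lambda}h_\xi e_\xi$, let $\|h\|_k^2=\sum_{\xi\in\Lambda}|h_\xi|^2/\gamma_\xi$.

\begin{lemma}\label{lem:subg}
Consider the ideal model with $\kappa\le1$, and condition on all covariates. For every $t$ and $z\in\mathbb R^t$, the sum $\sum_{j\le t}z_js_j$ is $|z|_2$-sub-Gaussian. If $z_j=h(X_j)$ with $h$ as above, it is also $\frac12\|h\|_k$-sub-Gaussian.
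\end{lemma}

\begin{proof}
Let $U_j=\sup\{a:Y_j\in\hat C_j(a)\}$. In the ideal model the pairs $(X_j,U_j)$ are i.i.d.\ uniform. Almost surely $\widetilde\err_j=\I\{U_j<\bar\alpha_j\}$, so the recursion depends on the data only through these pairs. Given all covariates, the variables $\eta_j=\widetilde\err_j-\bar\alpha_j$ are therefore martingale differences with conditional range one.

Let $\mathbf K=(k(X_i-X_j))_{i,j\le t}$, and let $B$ be the identity plus the strictly lower triangular part of $\mathbf K$. The recursion says that $Bs=\eta$. Hence $z^\top s=g^\top\eta$, where $B^\top g=z$. By Hoeffding's lemma this sum is $\frac12|g|_2$-sub-Gaussian. As $B+B^\top=(2-\kappa)I+\mathbf K$,
\[
|g|_2^2+g^\top\mathbf Kg\le2g^\top z .
\]
This gives $|g|_2\le2|z|_2$. If $z_j=h(X_j)$, Cauchy--Schwarz over $\Lambda$ gives
\[
2g^\top z\le2\|h\|_k(g^\top\mathbf Kg)^{1/2}\le\|h\|_k^2+g^\top\mathbf Kg,
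\]
and so $|g|_2\le\|h\|_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that \eqref{eq:exact} holds before time $t$. A covered response leaves its left side unchanged and cannot decrease its right side. A miss can occur only if the guard has found it admissible. Induction proves the exact LCR.

For the price, let constants depend on $d$, and take $w$ large. Put $\alpha'=\alpha-\mu$ and $D^2=wv^2\Phi(\rho)=N^2L\rho^4$. By \eqref{eq:range} with $NL$ in place of $N$,
\[
\kappa\le L\rho^2\le L^{-3/2},\qquad NL\rho^3\ge1,\qquad D\sqrt L=NL\rho^2\ge L .
\]
In particular, we may assume $\mu\le\alpha/2$. Lemma~\ref{lem:subg} with $h=k(X_t-\cdot)$ shows that $\alpha_t(X_t)-\alpha'$ is $\frac12\sqrt\kappa$-sub-Gaussian, and thus centred. Bounding the clipping error as in the preceding proof,
\begin{equation}
\E(\bar\alpha_t-\alpha')^2\le\kappa,\qquad|\E\bar\alpha_t-\alpha'|\le C\kappa,\qquad P\big(\bar\alpha_t\ne\alpha_t(X_t)\big)\le2e^{-cL^{3/2}} .
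\label{eq:level}
\end{equation}

We always have $\err_j\le\widetilde\err_j$. If the guard acts at time $t$, there are therefore a point $x$ and an interval $J\subset(t-w,t)$ with
\begin{equation}
\sum_{j\in J}(\widetilde\err_j-\alpha')\I_K(X_j-x)>\mu N/2-1 .
\label{eq:fire}
\end{equation}
Let $\mathcal G$ be a maximal $(\epsilon/w)$-separated subset of the torus, in the given norm. Comparing volumes gives $|\mathcal G|\le(2w)^d/v\le(2w)^{d+1}$. Write $\I_K(\cdot-x)=h_x+g_x$, where $h_x$ contains the frequencies in $\Lambda$. Then
\[
\|h_x\|_k^2\le D^2,\qquad w\|g_x\|_2^2\le D^2,\qquad \|g_x\|_\infty\le1+v\Phi(\rho)/\rho\le2NL\rho^3,
\]
so that $D^2/\|g_x\|_\infty^2\ge L^{3/2}/4$.

We use the Chernoff bound $P(Z\ge2\E Z+y)\le e^{-y/h}$ for a sum $Z$ of independent terms in $[0,h]$. Each of the following four statements about the times in $(t-w,t)$ holds except with probability $O(w^{-2})$.
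\begin{enumerate}
\item[(i)] No level is clipped. This follows from \eqref{eq:level}.
\item[(ii)] For all $x\in\mathcal G$, $\ \sum_jg_x(X_j)^2\le3D^2$. This follows from the Chernoff bound.
\item[(iii)] For all $x\in\mathcal G$, at most $CL$ covariates are at a distance from $x$ between $\epsilon(1-1/w)$ and $\epsilon(1+1/w)$. This shell has volume at most $C/w$, so the Chernoff bound applies again.
\item[(iv)] For all $x\in\mathcal G$ and all intervals $J$, $\ \sum_{j\in J}s_j\I_K(X_j-x)\le CD\sqrt L$. Indeed, the part involving $h_x$ is a difference of two sums starting at time $1$. For covariates satisfying (ii), Lemma~\ref{lem:subg} shows that the whole sum is $3D$-sub-Gaussian, and a union bound applies.
\end{enumerate}
On these events, moving $x$ to a nearest point of $\mathcal G$ bounds the left side of \eqref{eq:fire} by $CD\sqrt L+CL\le C'NL\rho^2$. The constant $C'$ does not depend on $C_1$. With $C_1=2C'+2$, inequality \eqref{eq:fire} fails. So the guard acts with probability at most $1/w$.

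Since $p_t=\bar\alpha_t$ unless the guard acts, \eqref{eq:level} gives $\ICE_T+\GCE_T\le C(\mu+\kappa+1/w)\le CL\rho^2$. Finally, $\rho\le r$ implies $L\rho^4=\Phi(\rho)/w\le r^4$, that is, $L\rho^2\le\sqrt L\,r^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\begin{proof}
Let $n=\lfloor\frac13\log_4N\rfloor$ and $m=N4^{-n}$, so that $n\asymp\log N$ and $m\asymp N^{2/3}$. Fix a multiple $t_0$ of $w$, and let $j$ range over $(t_0,t_0+2w]$. Let $\mathcal E$ be the average of $\E(p_j-\alpha)^2$ over this range.

Draw $x_0$ uniformly from $\TT$, independently of everything else, and add it to $\F_0$. Rescale the observations by
\[
P_j(x)=\Big(\frac{j-t_0}{w},\ \frac{(x-x_0)\bmod1}{v}\Big),\qquad P_j=P_j(X_j).
\]
Only covariates in the arc $\mathcal A=(x_0,x_0+2v]$ will matter. For $(\tau,y)\in[0,1)^2$, put
\[
S(\tau,y)=\sum_j(\err_j-\alpha)\,\I\{P_j\in(\tau,\tau+1]\times(y,y+1]\}.
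\]
For almost every $(\tau,y)$, this is one of the sums $S_t(x)$.

\medskip\noindent\emph{Step 1: testing against a density.}
By \eqref{eq:exact}, $S\le N$ almost everywhere, and $S\le0$ unless the corresponding unit square holds fewer than $N/2$ points. Each such square contains one of boundedly many grid squares of side $7/8$, whose counts are binomial with mean at least $3N/4-1$. Every probability density $\Psi$ on $[0,1)^2$, even one that depends on the data, therefore satisfies
\begin{equation}
\E\langle S,\Psi\rangle\le CNe^{-cN}.
\label{eq:onesided}
\end{equation}
Suppose that $F$ integrates to zero along all horizontal and vertical lines, and let $F^\flat(a,b)=\int_0^a\int_0^bF$. Then
\[
\langle S,F\rangle=\sum_j(\err_j-\alpha)F^\sharp(P_j),
\]
where $F^\sharp$ equals $\pm F^\flat$, translated, on each of the four unit squares of $(0,2]^2$, and vanishes elsewhere.

\medskip\noindent\emph{Step 2: the Riesz product.}
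For an interval $I$, let $\chi_I$ take the values $1,-1,-1,1$ on its four quarters and vanish outside it. The primitive of $\chi_I$ is supported on $I$, is bounded by $|I|/4$, and has integral zero. For $R=I\times J$, put $\chi_R=\chi_I\otimes\chi_J$. For $0\le k\le l\le n$, let $\mathcal R_{kl}$ be the partition of $[0,1)^2$ into rectangles with $|I|=4^{k-n}$ and $|J|=4^{-l}$.

Let $Z_R=\sum_j\zeta_j\chi_R^\sharp(P_j)$. The function $|\chi_R^\sharp|$ is supported on four translates of $R$ and is at most $|R|$. It is at least $|R|/64$ on a subrectangle with sides $|I|/4$ and $|J|/4$. Since $w|I|\ge m$ is large, $\E Z_R^2\asymp N|R|^3$. Using \eqref{eq:four} and \eqref{eq:holder} for the lower bound, we get
\begin{equation}
\sum_{R\in\mathcal R_{kl}}\E|Z_R|\le C\sqrt m\,2^{k-l},\qquad\sum_{R\in\mathcal R_{kk}}\E|Z_R|\ge c\sqrt m .
\label{eq:ZR}
\end{equation}
For a constant $\vartheta\in(0,\frac12]$, define
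\[
F_k=\sum_{R\in\mathcal R_{kk}}\operatorname{sign}(Z_R)\chi_R,\qquad\Psi=\prod_{k=0}^n(1+\vartheta F_k)\ge0 .
\]
Group the terms of the product by their smallest and largest indices:
\[
\Psi-1=\vartheta\sum_kF_k+\sum_{k<l}\vartheta^2F_kF_l\prod_{k<i<l}(1+\vartheta F_i).
\]
On $I\times J\in\mathcal R_{kl}$ with $k<l$, the function $F_k$ is a multiple of $\chi_I$, the function $F_l$ is a multiple of $\chi_J$, and the intermediate $F_i$ are constant. Hence
\begin{equation}
\Psi-1=\sum_{k\le l}\sum_{R\in\mathcal R_{kl}}c_R\chi_R ,
\label{eq:riesz}
\end{equation}
where $c_R=\vartheta\operatorname{sign}(Z_R)$ for $k=l$, and $|c_R|\le\vartheta^2(3/2)^{l-k}$ for $k<l$. In particular, $\Psi$ is a probability density. By \eqref{eq:ZR}, a sufficiently small $\vartheta$ gives
\begin{equation}
\E\sum_j\zeta_j(\Psi-1)^\sharp(P_j)\ge(n+1)\sqrt m\,(c\vartheta-C\vartheta^2)\ge c'n\sqrt m .
\label{eq:noise}
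\end{equation}

\medskip\noindent\emph{Step 3: the contribution of the forecaster.}
Split $\sum_ju_j\chi_R^\sharp(P_j)$ into the sum of its conditional means given $\F_{j-1}$ and a martingale $Z_R'$. Within one partition, the functions $\chi_R^\sharp$ have disjoint supports, and a point lies in $\mathcal A$ with probability $2v$. So $\sum_{R\in\mathcal R_{kl}}\E(Z_R')^2\le4|R|^2N\sqrt{\mathcal E}$, where $|R|$ is the common area. Cauchy--Schwarz gives $\sum_{R\in\mathcal R_{kl}}\E|Z_R'|\le2\sqrt m\,2^{k-l}\mathcal E^{1/4}$. Summing over all partitions,
\begin{equation}
\E\sum_R|c_RZ_R'|\le Cn\sqrt m\,\mathcal E^{1/4}.
\label{eq:mart}
\end{equation}

The conditional means, weighted by the $c_R$, add up to
\[
\Xi=\sum_j\int_{\mathcal A}(p_j(x)-\alpha)\,(\Psi-1)^\sharp(P_j(x))\,dx .
\]
Let $G_l$ be the part of \eqref{eq:riesz} with second index $l$, and fix $a\in[0,1]$. On each grid interval $J$ of length $4^{-l}$, the function $\int_0^aG_l(\tau,\cdot)\,d\tau$ is a multiple of $\chi_J$. The coefficient is at most $\sum_{k\le l}(3/2)^{l-k}4^{k-n}/4\le4^{l-n}$ in absolute value. Thus $G_l^\flat(a,\cdot)$ is bounded by $4^{-n}$, is $4^{l-n}$-Lipschitz, and has integral zero on each such $J$. For $l\le l'$ it follows that
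\[
\Big|\int_0^1G_l^\flat(a,b)\,G_{l'}^\flat(a,b)\,db\Big|\le16^{-n}4^{l-l'} .
\]
Consequently $\int_0^1(\Psi-1)^\flat(a,b)^2\,db\le Cn16^{-n}$ for every $a$ and every realisation of the data. By Cauchy--Schwarz,
\begin{equation}
\E|\Xi|\le Cw\sqrt{v\mathcal E}\,\sqrt{vn}\,4^{-n}=Cm\sqrt{n\mathcal E}.
\label{eq:comp}
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Combine \eqref{eq:couple}, \eqref{eq:onesided} and \eqref{eq:noise}--\eqref{eq:comp}. For large $N$,
\[
-\E\langle S,1\rangle+Cn\sqrt m\,\mathcal E^{1/4}+Cm\sqrt{n\mathcal E}\ \ge\ cn\sqrt m .
\]
The average of $\E\langle S,1\rangle$ over $t_0\le T-2w$ is $N\beta_T+o(1)$. By concavity,
\[
N\,\GCE_T+Cn\sqrt m\,\ICE_T^{1/4}+Cm\sqrt{n\,\ICE_T}\ \ge\ cn\sqrt m-o(1).
\]
If $\ICE_T$ is below a small multiple of $n/m$, this forces $\GCE_T\ge cn\sqrt m/(2N)-o(1)$. Both $n/m$ and $n\sqrt m/N$ are of order $N^{-2/3}\log N$.
\end{proof}

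\subsection{Proof of Corollary~\ref{cor:cost}}
\begin{proof}
By \eqref{eq:width},
\[
c_-\ICE_T\le W_T+\lambda_0\beta_T\le c_+\ICE_T .
\]
By \eqref{eq:lad}, $\beta_T\le\LPICE_T+o(1)$. Since $P_{\mathrm{mis}}>\lambda\lambda_0$, the quantity $P_{\mathrm{mis}}\LPICE_T-\lambda\lambda_0\beta_T$ is comparable to $\LPICE_T+|\beta_T|$ up to $o(1)$, for either sign of $\beta_T$. Hence $c\,\Err_T-o(1)\le\mathrm{Cost}_T\le C\,\Err_T$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the first claim.

Under the exact LCR, $\beta_T\le e^{-N/8}+o(1)$, and so $|\beta_T|-2e^{-N/8}-o(1)\le-\beta_T\le|\beta_T|$. Thus $W_T$ is comparable to $\ICE_T+\GCE_T$ up to $O(e^{-N/8})+o(1)$. This remainder is negligible, because the price is at least $cr^2\ge cN^{-2/3}$ in the limit.
\end{proof}

\end{document}
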